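\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\bs}{\mathbf{s}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\E}[1]{\mathbb{E}\left[{#1}\right]}
\newcommand{\Lik}{\mathcal{L}}
\newcommand{\Mod}{\mathcal{M}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{The storage capacity of the Hierarchical Feature Model\\ near its critical point}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many data points can be stored by the neural network of Xie and Marsili, whose hidden layer is fixed to the Hierarchical Feature Model (HFM) with coupling $g$, when the number of hidden units and the size of the weights are unlimited.

We consider $N\to\infty$ points on $m\gg\log N$ binary visible units, with independent entries whose probabilities are bounded away from zero and one. We prove that, if $N|g-g_c|\to\tau$, the smallest Kullback-Leibler divergence between the data and the model tends to zero for $\tau\le 1$ and to $\frac12(\tau-1/\tau)-\log\tau$ for $\tau>1$. Close to the critical coupling $g_c=\log 2$ the capacity is therefore $1/|g-g_c|$, and the transition at capacity is of third order. The law is the same on the two sides of $g_c$, although on one side the entropy of the hidden layer is unbounded.

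We also show that $g_c$ is the only coupling at which the network is a universal approximator for every $m$, and we find the exact threshold for universality when $g>g_c$. Finally, for uniformly random data with $\log m\ll N\ll m$, we compute the optimal joint likelihood of data and hidden states to leading exponential order, at every fixed $g$. Its maximum is a cusp at $g_c$.
\end{abstract}

\begin{quote}
``To think is to forget differences, generalize, make abstractions''\\
\rightline{(Jorge Luis Borges)}
\end{quote}

Most learning machines can reproduce any dataset, once they are given enough hidden units. A Restricted Boltzmann Machine (RBM) with about $N$ hidden units approximates any distribution on $N$ points~\cite{leroux,montufaray}. A single sigmoid layer driven by sufficiently many independent hidden units is also a universal approximator, if the biases of those units are learned~\cite{montufar15,merkh}. In these constructions the distribution of the hidden layer is adjusted to the data.

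Xie and Marsili~\cite{xie} proposed a network in which this adjustment is forbidden. Its hidden layer follows the Hierarchical Feature Model (HFM), a distribution with a single parameter $g$ that is derived from the principle of maximal relevance~\cite{marsiliroudi}. Only the connections to the visible layer and the visible biases are trained. The HFM has a phase transition at $g_c=\log 2$, and the experiments of Ref.~\cite{xie} give their best results close to that point. The HFM was later obtained as a fixed point of a renormalisation group transformation, and proposed as a representation that does not depend on the data~\cite{caputo}.

This raises the question of how much data such a representation can hold. Its entropy suggests an answer. For $g>g_c$ the entropy stays finite as the number $n$ of hidden units grows, so some limit is to be expected. For $g<g_c$ it is proportional to $n$, and one would guess that a wide enough network stores any number of points.

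We shall see that this guess is wrong. For data with independent noise on $m\gg\log N$ visible units, and for $g$ close to $g_c$, the number of points that can be stored by a network of unlimited width is
\begin{equation}
\label{Nc}
N_c\simeq\frac{1}{|g-g_c|}
\end{equation}
on both sides of the transition. Theorem~\ref{th:capacity} proves this, and gives the maximal likelihood and the shape of the optimal distribution at every fixed load $N/N_c$. Theorem~\ref{th:universal} shows that universal approximation for all $m$ singles out the critical point. Theorem~\ref{th:far} treats uniformly random data in some regimes far above capacity, as well as the joint likelihood that is maximised by the algorithms of Ref.~\cite{xie}.

Eq.~(\ref{Nc}) is a capacity in the tradition of Cover~\cite{cover} and Gardner~\cite{gardner}, with the difference that the limiting resource is not the number of weights. For the same reason, the lower bounds of Refs.~\cite{montufar15,merkh}, which count parameters, do not apply. The closest techniques come from the complexity of sampling. Lovett and Viola~\cite{lovettviola} used hypercontractivity to show that small circuits of bounded depth cannot sample good codes, and lower bounds that allow any number of random input bits are known for local maps~\cite{kow} and for polynomials of low degree~\cite{khodabandeh}. Those results concern other classes of maps, with uniform inputs. In order to locate a threshold exactly, we combine Radon's theorem with random subcubes, whose sampling properties were established by Amireddy {\em et al.}~\cite{amireddy} in coding theory. We are not aware of earlier results on the capacity, or on the universality, of networks based on the HFM.

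\section{Networks with a fixed hierarchical representation}

The network of Ref.~\cite{xie} has visible variables $\bx\in\{0,1\}^m$ and hidden variables $\bs\in\{0,1\}^n$, with $n\ge1$. It generates the distribution $p(\bx|\theta)=\sum_\bs p(\bx|\bs,\theta)p(\bs)$, where
\begin{equation}
p(\bx|\bs,\theta)=\prod_{j=1}^m\frac{e^{h_j(\bs)x_j}}{1+e^{h_j(\bs)}},\qquad
h_j(\bs)=a_j+\sum_{i=1}^n s_iw_{i,j},
\end{equation}
and $\theta=\{a_j,w_{i,j}\}$ are arbitrary real numbers. The hidden layer follows the HFM
\begin{equation}
p(\bs)=\frac1Z e^{-g\max\{m_\bs-1,0\}},\qquad m_\bs=\max\{i:~s_i=1\},
\end{equation}
with $g\ge0$, and with $m_\bs=0$ when all $s_i$ vanish.\footnote{Logarithms are natural unless a base is shown, and distances are Hamming distances. We write $A\ll B$ for $A/B\to0$, and ``w.h.p.'' for ``with probability tending to one''.}

\subsection{The levels of the hierarchy}

We call {\em level} $k$ the set of states with $m_\bs=k$. Its probability is $\pi_0=1/Z$ for $k=0$ and $\pi_k=e^{(g_c-g)(k-1)}/Z$ for $1\le k\le n$. Throughout the paper we set
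\[
\epsilon=|g-g_c|.
\]
At $g_c$ the $n+1$ levels are equally likely. In general $\pi_k$ is monotone in $k$. If the $\pi_k$ are listed in decreasing order, each is $e^{-\epsilon}$ times the previous one, except for the tie $\pi_0=\pi_1$. Shifting the list by $i$ places and summing, we find that the probability $\Pi_i$ left outside the $i$ most likely levels obeys
\begin{equation}
\label{Pi}
\Pi_i\le e^{-\epsilon(i-1)}\qquad\hbox{for all $n$ and all $i\ge 0$.}
\end{equation}
For $g\ne g_c$ the list converges in $\ell_1$, as $n\to\infty$, to the sequence
\begin{equation}
\label{varpi}
\varpi_i=\begin{cases}
(1-e^{-\epsilon})\,e^{-\epsilon(i-1)} & g<g_c,\\[1mm]
\dfrac{1-e^{-\epsilon}}{2-e^{-\epsilon}}\,e^{-\epsilon\max\{i-2,0\}} & g>g_c,
\end{cases}
\qquad i=1,2,\ldots
\end{equation}
The two phases thus give nearly the same weights to their levels. They differ in what the likely levels contain. For $g>g_c$ each has a number of states that does not depend on $n$, whereas for $g<g_c$ each contains almost $n$ independent fair bits.

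\subsection{The cost of storing a dataset}

For a dataset $\bx^{(1)},\ldots,\bx^{(N)}$, let $\Lik=\frac1N\sum_\mu\log p(\bx^{(\mu)}|\theta)$ be the log-likelihood per point, and define
\begin{equation}
D=-\Lik-\log N,\qquad \Delta=\inf_{n,\theta}D .
\end{equation}
When the points are distinct, $D$ is the Kullback-Leibler divergence of the empirical distribution from the model. We say that the data are stored when $\Delta$ vanishes, or tends to zero as $N\to\infty$. Notice that the infimum runs over networks of all widths, at fixed $g$.

We denote by $q_1\ge q_2\ge\ldots\ge q_N$ the probabilities $p(\bx^{(\mu)}|\theta)$ in decreasing order. We denote by $\Mod_g$ the closure of the set of distributions $p(\bx|\theta)$ that are obtained as $n$ and $\theta$ vary. The network is a {\em universal approximator} on $m$ units if $\Mod_g$ contains every distribution on $\{0,1\}^m$.

\section{Storing data in the hierarchy}

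We first describe a simple way of storing data, which ignores all hidden bits below the leading one. We then bound what can be gained by using those bits.

\subsection{Assigning levels to data points}

The first lemma is the familiar representation of a decision list by exponentially growing weights. The same device is used for stochastic networks in Refs.~\cite{montufar15,merkh}.

\begin{lemma}
\label{lem:list}
For any strings $\by^{(0)},\ldots,\by^{(n)}\in\{0,1\}^m$ there are parameters $\theta_\lambda$ such that $p(\by^{(m_\bs)}|\bs,\theta_\lambda)\to1$ as $\lambda\to\infty$, for every $\bs$.
\end{lemma}

\begin{proof}
Take $a_j=\lambda(2y^{(0)}_j-1)$ and $w_{i,j}=\lambda2^i(2y_j^{(i)}-1)$. On level $k$, the terms of order lower than $k$ add up to at most $\lambda(2^k-1)$ in modulus. So $h_j(\bs)$ has the sign of $2y_j^{(k)}-1$ and modulus at least $\lambda$.
\end{proof}

Letting $n\to\infty$ at $g\neq g_c$, we see that $\Mod_g$ contains every distribution that is obtained by giving each weight $\varpi_i$ to a string of our choice. The weights can be shared out by a greedy rule, as in Kakeya's theorem on the subsums of a series~\cite{kakeya}.

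\begin{lemma}
\label{lem:greedy}
Let $g\neq g_c$, and let $L$ and $i_0$ be positive integers with $L(1-e^{-\epsilon})\le1$. Let $c_1,\ldots,c_L\ge0$ add up to $\sum_{i\ge i_0}\varpi_i$. Then the weights $\varpi_i$ with $i\ge i_0$ can be divided into $L$ classes with sums $c_1,\ldots,c_L$.
\end{lemma}

\begin{proof}
Let $R_i=\sum_{k\ge i}\varpi_k$. Eq.~(\ref{varpi}) gives $\varpi_i\le(1-e^{-\epsilon})R_i\le R_i/L$. Take the weights in order, and put each in the class that is furthest from its target. When $\varpi_i$ is placed the deficits add up to $R_i$, so the largest is at least $\varpi_i$. The deficits thus stay non-negative, and their sum tends to zero.
\end{proof}

It follows that, for any $N$ distinct points,
\begin{equation}
\label{zero}
\Delta=0\qquad\hbox{whenever}\qquad N(1-e^{-\epsilon})\le1 .
\end{equation}
This includes $g=g_c$, where Lemma~\ref{lem:list} applies with $n=N-1$.

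\subsection{Reducing wide networks to narrow ones}

Let $\by(\bs)$ be the noiseless output of state $\bs$, that is, $y_j(\bs)=1$ if $h_j(\bs)>0$ and $y_j(\bs)=0$ otherwise. Given a tolerance $t\ge1$, we say that $\bs$ {\em retrieves} a data point if that point is at distance less than $t$ from $\by(\bs)$. Let $V_t(d)$ be the largest number of data points that can be retrieved by a network with $d$ hidden units. This is a property of the dataset alone. The key step of the paper is that $V_t(d)$ controls networks of any width.

\begin{proposition}
\label{prop:tail}
Let $b,K,t\ge1$ and $J\ge0$ be integers. Suppose that the distances between data points exceed $2t$, and let $V$ be an integer with $V\ge V_t(K+15b^3)$. Then, for all $n$, $g$ and $\theta$,
\begin{equation}
\label{tail}
\sum_{\nu>JV}q_\nu\le\Pi_{JK}+15Ve^{-b}+2^{-t}.
\end{equation}
\end{proposition}

The proof is in Appendix~\ref{app:tail}. The idea is to cut the hierarchy into windows of $K$ levels. Below a window there is an arbitrary number of fair bits. These can be replaced by a few random subcubes, of total dimension $15b^3$, and the points that are no longer retrieved carry little probability. Each window then behaves like a network with $K+15b^3$ hidden units. When $K\gg b^3$ the extra dimensions are negligible.

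It remains to bound $V_t(d)$. We call a random dataset {\em $\eta$-noisy} if its entries are independent and $\eta\le P\{x_j^{(\mu)}=1\}\le1-\eta$ for all $\mu$ and $j$. For instance, any dataset becomes $\eta$-noisy when each of its bits is flipped independently with probability $\eta\le\frac12$. The case $\eta=\frac12$ is that of {\em uniformly random} data. With $H_2$ the binary entropy in bits, Appendix~\ref{app:narrow} proves the following.

\begin{lemma}
\label{lem:narrow}
(a) Fix $\eta\in(0,\frac12]$ and $d,t\ge1$. For $\eta$-noisy data with $N\to\infty$ and $m\gg\log N$, w.h.p. all distances between data points exceed $2t$ and $V_t(d)\le d+1$.

(b) For uniformly random data, $t\le m/2$ and any integer $M\ge2(d+1)$,
\[
P\{V_t(d)\ge M\}\le2^{-mM\chi},\qquad
\chi=1-H_2\!\left(\frac{d+1}{M}\right)-H_2\!\left(\frac tm\right)-\frac{d+\log_2N}{m}.
\]
\end{lemma}

\section{Capacity and criticality}

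\subsection{The storage transition}

For $0\le\tau\le1$ let $\Phi(\tau)=0$ and $f_\tau(z)=1$. For $\tau>1$ let
\begin{equation}
\label{Phi}
\Phi(\tau)=\frac12\left(\tau-\frac1\tau\right)-\log\tau,\qquad
f_\tau(z)=\tau\,e^{-\min\{\tau z,\,\tau-1\}}\quad(0\le z\le1),
\end{equation}
and set $\Phi(\infty)=\infty$. Direct integration gives $\Phi(\tau)=-\int_0^1\log f_\tau(z)\,dz$ for finite $\tau$.

\begin{theorem}
\label{th:capacity}
Fix $\eta\in(0,\frac12]$ and consider $\eta$-noisy data with $N\to\infty$ and $m\gg\log N$. Let $g=g_N\ge0$ satisfy $N|g-g_c|\to\tau\in[0,\infty]$. Then
\[
\Delta\to\Phi(\tau)\qquad\hbox{in probability.}
\]
If $\tau$ is finite, then for any choice of networks with $D-\Delta\to0$ the rank profile $Q(z)=Nq_{\lceil zN\rceil}$ satisfies $\int_0^1|Q(z)-f_\tau(z)|\,dz\to0$ in probability.
\end{theorem}

\begin{proof}
Suppose first that $\tau<\infty$, so that $\epsilon\to0$. The data points are distinct w.h.p.

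{\em Upper bound.} If $N(1-e^{-\epsilon})\le1$ then $\Delta=0$ by Eq.~(\ref{zero}). Along any subsequence where this condition fails we have $\tau\ge1$, and $L=\lfloor1/(1-e^{-\epsilon})\rfloor$ satisfies $L<N$ and $L/N\to1/\tau$. Give the weights $\varpi_1,\ldots,\varpi_{N-L}$ to the first $N-L$ points, and use Lemma~\ref{lem:greedy} to share the rest equally among the last $L$. By Eq.~(\ref{varpi}), point $\mu$ receives probability $(1+o(1))f_\tau(\mu/N)/N$, uniformly in $\mu$. This distribution is in $\Mod_g$, so $\Delta\le\Phi(\tau)+o(1)$.

{\em Lower bound.} Let $F(z)=\int_z^1Q$. Fix $b$, and take $t=b$, $K=b^4$ and $V=b^4+15b^3+1$. By Lemma~\ref{lem:narrow}(a), the hypotheses of Proposition~\ref{prop:tail} hold w.h.p. With $J=\lfloor zN/V\rfloor$, Eqs.~(\ref{tail}) and~(\ref{Pi}) give
\begin{equation}
\label{Fb}
F(z)\le e^{-\epsilon(K\lfloor zN/V\rfloor-1)}+15Ve^{-b}+2^{-b}
\end{equation}
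for all $z$, $n$ and $\theta$. As $N\to\infty$ the first term tends to $e^{-\tau zK/V}$, uniformly in $z$. As $b\to\infty$ we have $K/V\to1$ and the last two terms vanish. Letting $b$ grow slowly enough with $N$, we conclude that w.h.p.
\begin{equation}
\label{F}
F(z)\le e^{-\tau z}+o(1)\qquad\hbox{uniformly in $z$, $n$ and $\theta$.}
\end{equation}
For $\tau>1$, an integration by parts then yields
\[
\int_0^1\frac{Q}{f_\tau}\,dz=\frac{F(0)}{\tau}+\int_0^{1-1/\tau}F(z)e^{\tau z}\,dz\le1+o(1).
\]
For $\tau\le1$ the same integral equals $F(0)\le1$. Now let $\varphi(v)=v-1-\log v\ge0$. Since $D=-\int_0^1\log Q$, every network satisfies
\begin{equation}
\label{identity}
D=\Phi(\tau)+\int_0^1\varphi\!\left(\frac Q{f_\tau}\right)dz+1-\int_0^1\frac{Q}{f_\tau}\,dz
\ \ge\ \Phi(\tau)+\int_0^1\varphi\!\left(\frac Q{f_\tau}\right)dz-o(1).
\end{equation}
Hence $\Delta\ge\Phi(\tau)-o(1)$.

{\em The profile.} If $D-\Delta\to0$, Eq.~(\ref{identity}) forces $\int\varphi(Q/f_\tau)\to0$. For every $\delta>0$ there is a constant $C_\delta$ with $|v-1|\le\delta+C_\delta\varphi(v)$ for all $v>0$. As $f_\tau$ is bounded, $\int|Q-f_\tau|\to0$.

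Finally, let $\tau=\infty$. Eq.~(\ref{Fb}) still holds, and now it gives $F(\frac12)=o(1)$ w.h.p., uniformly in $n$ and $\theta$. Jensen's inequality on each half of $[0,1]$ gives $D\ge-\frac12\log[4F(\frac12)]$, which diverges.
\end{proof}

Just above capacity $\Phi(\tau)\simeq(\tau-1)^3/6$, so the transition is of third order. It comes with a loss of symmetry among the data points. All of them occur once in the dataset, yet for $N>N_c$ every nearly optimal network ranks them. About $N-N_c$ points receive probabilities that decay exponentially with their rank, and the remaining $N_c$ are equally likely. The limit does not depend on $\eta$, nor on the structure that lies underneath the noise.

The same argument fixes the width that is needed for such data. If $n\le(1-\gamma)N$ for a fixed $\gamma>0$, take $J=\lceil(n+1)/K\rceil$, so that $\Pi_{JK}=0$. Then $F(1-\gamma/2)=o(1)$ w.h.p., and $D$ diverges for every $g$. The $N-1$ hidden units used by Lemma~\ref{lem:list} at $g_c$ are thus asymptotically the fewest possible.

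\subsection{Universal approximation}

We now fix $m$ and ask that every distribution be within reach of the network.

\begin{theorem}
\label{th:universal}
(a) If $1-e^{-|g-g_c|}\le2^{1-m}$, the network is a universal approximator on $m$ units.

(b) For $g>g_c$ this condition is also necessary.

(c) There are absolute constants $C$ and $m_0$ such that, for $0\le g<g_c$ and $m\ge m_0$, universality requires $g_c-g\le2^{-m+C(\log m)^3}$.

In particular, the network is a universal approximator for every $m$ if and only if $g=g_c$.
\end{theorem}

\begin{proof}
(a) As in Refs.~\cite{montufaray,montufar15}, we treat pairs of neighbouring strings together. It is enough to approximate a strictly positive distribution $P$. Its marginal on the first $m-1$ units has $L=2^{m-1}$ atoms. Assign a string $\by^{(k)}\in\{0,1\}^{m-1}$ to each level $k$, in such a way that the law of $\by^{(m_\bs)}$ tends to this marginal as $n\to\infty$. This is possible by Lemma~\ref{lem:greedy} if $g\ne g_c$, and by rounding to multiples of $1/(n+1)$ if $g=g_c$. Use Lemma~\ref{lem:list} for these $m-1$ units.

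For the last unit, choose $a_m,w_{1,m},w_{2,m},\ldots$ in turn. The probability that $x_m=1$ on level $k$ increases continuously from $0$ to $1$ with $w_{k,m}$ (with $a_m$ for $k=0$), and it does not depend on the later weights. It can therefore be set equal to $P(x_m=1|\by^{(k)})$. Letting $\lambda\to\infty$ and then $n\to\infty$ gives $P$.

(b) Suppose that $1-e^{-\epsilon}>2^{1-m}$. Let $u=\varpi_1$ and $r=(1-u)2^{1-m}$. Since $u/(1-u)=1-e^{-\epsilon}$, we have $r<u$. Let $P$ be supported on the strings with an even number of ones, with mass $u+r$ on one of them and $r$ on each of the others. Levels $0$ and $1$ consist of one state each, whose probability is $1/Z\ge u$ for all $n$. If $P\in\Mod_g$, compactness gives two product distributions $P_0$ and $P_1$ with $u(P_0+P_1)\le P$. A product distribution supported on even strings is a point mass. Since $r<u$, both must sit on the heaviest string, and then $2u\le u+r$. This is a contradiction.

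Part (c) follows from Proposition~\ref{prop:tail}, applied to a random code of rate close to one. The details are in Appendix~\ref{app:code}.
\end{proof}

\subsection{Far above capacity}

Theorem~\ref{th:capacity} keeps the load fixed as $N\to\infty$, and $\Phi(\tau)\simeq\tau/2$ for large $\tau$. When the load $\tau_N=N|g-g_c|$ grows with $N$, a second strategy can do better. A block of $B$ hidden units can retrieve almost $2B$ random points, by Cover's count of linearly separable labellings~\cite{cover}. Doing so uses only a fraction of order $2^{-B}$ of a level for each point. This waste is prohibitive at finite load, but it is negligible when $B\ll\tau_N$.

The same strategy is optimal for the objective used in Ref.~\cite{xie}. There each data point is assigned a single hidden state $\bs^{(\mu)}$, and one maximises the joint log-likelihood
\[
\tilde\Lik=\frac1N\sum_{\mu=1}^N\log\left[p(\bx^{(\mu)}|\bs^{(\mu)},\theta)\,p(\bs^{(\mu)})\right].
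\]
Let $\tilde\Lik^*$ be its supremum over $n$, $\theta$ and the assignment.

\begin{theorem}
\label{th:far}
For uniformly random data and $N\to\infty$, the following limits hold in probability.

(a) If $\log(mN)\ll\tau_N$ and $\tau_N^3\ll\min\{N,m\}$, then $\Delta/\tau_N\to\frac14$, on either side of $g_c$.

(b) If $g>g_c$ is fixed and $\log m\ll N\ll m$, then $\Delta/N\to\frac14(g-g_c)$.

(c) If $g\ge0$ is fixed and $\log m\ll N\ll m$, then
\[
\frac{\tilde\Lik^*}{N}\to-\frac{g_c+|g-g_c|}{4}.
\]
\end{theorem}

We refer to Appendix~\ref{app:far} for the proof.

\section{Discussion}

With a fixed HFM, unlimited width does not give unlimited capacity unless $g=g_c$. We first comment on what this says about the HFM, and then list what remains open.

\subsection{The role of the critical point}

\begin{description}
\item[Relevance and resolution] Ref.~\cite{marsiliroudi} distinguishes the resolution $H[\bs]$ of a representation from its relevance $H[E]$, the entropy of the coding cost $E=-\log_2p(\bs)$. In the HFM with $g>0$, $E$ identifies the level, apart from the tie between levels $0$ and $1$. Taking $n\to\infty$ and then $\epsilon\to0$, Eq.~(\ref{varpi}) gives $H[E]=\log_2(e/\epsilon)+o(1)$. So Eq.~(\ref{Nc}) reads
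\[
N_c\simeq\frac{2^{H[E]}}{e}.
\]
This gives the relevance an operational meaning in this model: up to an additive constant, it is the logarithm of the number of points that can be stored. The resolution cannot play this role on both sides of $g_c$, because it is infinite for $g<g_c$.

\item[Fixed and learned representations] An RBM can always memorise its training set by growing wider~\cite{leroux}. With a fixed HFM and $g\ne g_c$, Theorem~\ref{th:capacity} shows that no width suffices for large noisy datasets with $m\gg\log N$. This includes $g=0$, where the hidden units are independent fair bits.

\item[Likelihood and joint likelihood] At $g_c$, in the setting of Theorem~\ref{th:far}(c), the best value of $\Lik$ is $-\log N$, whereas $\tilde\Lik^*\simeq-\frac N4\log2$. The difference $\tilde\Lik-\Lik$ is the mean of $\log p(\bs^{(\mu)}|\bx^{(\mu)},\theta)$. In a network that stores the data, even the most likely hidden state of a data point therefore has posterior probability at most $2^{-N/4+o(N)}$, in geometric mean. Storage at criticality relies on very broad posteriors.
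\end{description}

\subsection{Outlook}

Our results are less complete for $g<g_c$ than for $g>g_c$. At fixed $g<g_c$, for uniformly random data with $\log m\ll N\ll m$, we know that $\Delta\to\infty$, and the construction of Appendix~\ref{app:far} gives $\Delta\le(\frac14+o(1))\tau_N$. We have not proved a matching lower bound. Likewise, Theorem~\ref{th:universal} determines the threshold for universality below $g_c$ only to exponential order in $m$. On both sides of $g_c$, we do not know the form of the crossover from $\tau/2$ to $\tau/4$, nor the exact capacity when $m$ is proportional to $\log N$.

Finally, these are statements about global optima, and the networks that we construct have very large weights. Whether the capacity can be approached with moderate weights, or by a training rule that adds one feature at a time, is a separate question.

\appendix

\section{The bound on the ranked probabilities}
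\label{app:tail}

This Appendix proves Proposition~\ref{prop:tail}. We shall use the following remark. An affine subspace of $\mathbb{R}^n$ of dimension $d$ is parametrised by $d$ of the coordinates, and on it the fields $h_j$ are affine functions of those coordinates. Therefore, in any network, {\em the states that lie in an affine subspace of dimension at most $d$ retrieve at most $V_t(d)$ data points.}

\subsection{Removing the noise of the visible layer}

\begin{lemma}
\label{lem:noise}
If the distances between data points exceed $2t$, then for every $T\subseteq\{1,\ldots,N\}$
\[
\sum_{\mu\notin T}p(\bx^{(\mu)}|\theta)\le2^{-t}+P\{\bs\hbox{ retrieves some $\bx^{(\mu)}$ with $\mu\notin T$}\}.
\]
\end{lemma}

\begin{proof}
Fix $\bs$. For each data point that $\bs$ does not retrieve, choose $t$ positions where it differs from $\by(\bs)$. Flipping any subset of these positions does not decrease $p(\cdot|\bs,\theta)$. This associates with the point $2^t$ strings that are at least as likely as it is. The strings associated with different points are different, because the distances exceed $2t$. So the points that $\bs$ does not retrieve have total probability at most $2^{-t}$, given $\bs$. Averaging over $\bs$ proves the claim.
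\end{proof}

\subsection{Random subcubes}

Let $\ell,B\ge1$. For each $i\le\ell$, draw independently and uniformly a bit $\zeta_i$ and a label $c_i\in\{1,\ldots,B\}$. For $\sigma\in\{0,1\}^B$ define $U(\sigma)\in\{0,1\}^\ell$ by $U_i(\sigma)=\zeta_i+\sigma_{c_i}$ modulo $2$. We call the image $S$ of $U$ a {\em random subcube}. It lies in an affine subspace of dimension at most $B$ through the point $(\frac12,\ldots,\frac12)$. The next lemma adapts the second moment argument of Ref.~\cite{amireddy} to sets of arbitrarily small density.

\begin{lemma}
\label{lem:hit}
If $B=b^2$ and $A\subseteq\{0,1\}^\ell$ has density $\alpha=|A|/2^\ell$, then
\[
P\{S\cap A\ne\emptyset\}\ge\frac1{15}\min\{1,\alpha e^b\}.
\]
\end{lemma}

\begin{proof}
Assume $\alpha>0$. Let $Y$ be the fraction of the $\sigma$ for which $U(\sigma)\in A$, so that $\E{Y}=\alpha$. For fixed $\sigma$ and $\sigma'$, the pairs $(U_i(\sigma),U_i(\sigma'))$ are independent across $i$. Each consists of two fair bits with correlation $\rho=\frac1B\sum_k(-1)^{\sigma_k+\sigma_k'}$. The small-set expansion theorem~\cite[Chapter 9]{odonnell} states that two such strings both fall in $A$ with probability at most $\alpha^{2/(1+|\rho|)}$.\footnote{The theorem is usually stated for $\rho\ge0$. The probability in question is a polynomial in $\rho$ whose coefficients are sums of squared Fourier coefficients of the indicator of $A$. So it does not decrease when $\rho$ is replaced by $|\rho|$.}

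Let $\omega=2|\rho|/(1+|\rho|)$, so that $0\le\omega\le\min\{1,2|\rho|\}$. Then
\[
\frac{\alpha^{2/(1+|\rho|)}}{\alpha^2}=(\alpha e^b)^{-\omega}e^{b\omega}\le\frac{e^{2b|\rho|}}{\min\{1,\alpha e^b\}}.
\]
For independent uniform $\sigma$ and $\sigma'$, $\rho$ is the mean of $B$ independent signs. Hence $\E{e^{2b|\rho|}}\le2e^{2b^2/B}=2e^2<15$. The claim follows from $P\{Y>0\}\ge\E{Y}^2/\E{Y^2}$.
\end{proof}

\subsection{Windows of levels}

Take the $JK$ most likely levels, or all levels if there are fewer. Since $\pi_k$ is monotone, they can be taken to form an interval. Cut it into at most $J$ windows of at most $K$ consecutive levels. We claim that each window $W$ has a set $T_W$ of at most $V$ indices such that
\begin{equation}
\label{window}
P\{\bs\hbox{ retrieves some $\bx^{(\mu)}$ with $\mu\notin T_W$}\mid m_\bs\in W\}\le15Ve^{-b}.
\end{equation}

If $W$ contains level $0$ or level $1$, its states have $s_i=0$ for all $i>K$. They retrieve at most $V$ points, and we let $T_W$ consist of these.

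Otherwise $W=\{\ell+1,\ldots,\ell+K'\}$ with $\ell\ge1$ and $K'\le K$. Given $m_\bs\in W$, the prefix $(s_1,\ldots,s_\ell)$ is uniformly distributed. Let $A_\mu\subseteq\{0,1\}^\ell$ be the set of prefixes of the states of the window that retrieve $\bx^{(\mu)}$, and let $\alpha_\mu$ be its density. The left hand side of Eq.~(\ref{window}) is at most $\sum_{\mu\notin T_W}\alpha_\mu$.

Draw $15b$ independent random subcubes of $\{0,1\}^\ell$ with $B=b^2$, and let $T_W$ be the set of $\mu$ for which $A_\mu$ meets at least one of them. The states of the window whose prefix is in one of the subcubes lie in an affine subspace of dimension at most $K+15b^3$. Hence $|T_W|\le V$ for every draw. In particular, if $P_\mu$ is the probability that a single subcube meets $A_\mu$, then $\sum_\mu P_\mu\le V$.

We now check that, for every $\mu$,
\[
\alpha_\mu(1-P_\mu)^{15b}\le15e^{-b}P_\mu .
\]
If $\alpha_\mu\le e^{-b}$, Lemma~\ref{lem:hit} gives $\alpha_\mu\le15e^{-b}P_\mu$. If $\alpha_\mu>e^{-b}$, it gives $P_\mu\ge\frac1{15}$, and then the left hand side is at most $e^{-b}\le15e^{-b}P_\mu$. Summing over $\mu$, the expected value of $\sum_{\mu\notin T_W}\alpha_\mu$ is at most $15Ve^{-b}$. So some draw satisfies Eq.~(\ref{window}).

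Let $T$ be the union of the sets $T_W$. Then $|T|\le JV$, and $\bs$ retrieves a point outside $T$ with probability at most $\Pi_{JK}+15Ve^{-b}$. Since $\sum_{\nu>JV}q_\nu\le\sum_{\mu\notin T}p(\bx^{(\mu)}|\theta)$, Lemma~\ref{lem:noise} gives Eq.~(\ref{tail}).\qed

\section{Narrow networks on random data}
\label{app:narrow}

This Appendix proves Lemma~\ref{lem:narrow}. By Radon's theorem, any list of $d+2$ points of $\mathbb{R}^d$ can be split into two parts whose convex hulls meet. No affine function is positive on one part and non-positive on the other. So every such list has a labelling that no visible unit can produce as its noiseless output.

(a) Let $M=d+2$. Fix $M$ data points and a labelling of them by zeros and ones. Each visible unit carries this labelling in the data with probability at least $\eta^M$, independently of the other units. For large $m$, the probability that fewer than $Mt$ units carry it is at most $e^{-cm}$, with $c>0$ independent of $N$ and $m$. Since $(2N)^Me^{-cm}\to0$, w.h.p. every labelling of every $M$ data points is carried by at least $Mt$ units.

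On this event all distances are at least $Mt>2t$. Suppose that $M$ states in $\{0,1\}^d$ retrieve $M$ different data points, one each. Their noiseless outputs then make fewer than $Mt$ errors in total. But each unit that carries the labelling given by Radon's theorem makes at least one error, and there are at least $Mt$ such units. This contradiction shows that $V_t(d)\le d+1$.

(b) If $V_t(d)\ge M$, there are $M$ different indices $\mu$, a state in $\{0,1\}^d$ for each of them, and for each a set of fewer than $t$ positions where the output of the state differs from the data point. There are at most $[N2^d2^{mH_2(t/m)}]^M$ choices of these objects.

Fix one choice, and flip the data at the error positions. The resulting $M\times m$ matrix is uniformly random, and each of its columns must be the noiseless output of a unit on the $M$ fixed states. By Radon's theorem and Sauer's lemma~\cite{sauer}, the number of such outputs is at most
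\[
\sum_{i\le d+1}\binom Mi\le2^{MH_2((d+1)/M)}.
\]
The choice thus succeeds with probability at most $2^{-mM[1-H_2((d+1)/M)]}$. A union bound concludes the proof.\qed

\section{Failure of universality for $g<g_c$}
\label{app:code}

This Appendix proves Theorem~\ref{th:universal}(c). Let $m$ be large, and set
\[
t=3,\qquad b=\lceil3\log m\rceil,\qquad K=15b^3+1,\qquad d=2K-1,\qquad M=2m^2K .
\]
Notice that $d=K+15b^3$. Draw $N_0=2^{m-2d}$ uniformly random points. In Lemma~\ref{lem:narrow}(b),
\[
\chi=\frac dm-H_2(m^{-2})-H_2(3/m)\ge\frac1m,
\]
because $d$ is of order $(\log m)^3$ and the two entropies are $O(\log m/m)$. So $V_3(d)<M$ w.h.p. The expected fraction of points that have another point within distance $6$ is at most $(m+1)^62^{-2d}$, which tends to zero. Deleting those points, we obtain a dataset with $N\ge N_0/2$, with distances larger than $6$, and with $V_3(d)\le M$.

Apply Proposition~\ref{prop:tail} with $V=M$ and $J=\lfloor N/(2M)\rfloor$, and bound $\Pi_{JK}$ by Eq.~(\ref{Pi}). The resulting inequality extends by continuity to all of $\Mod_g$. If the uniform distribution on the dataset belongs to $\Mod_g$, then
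\[
\frac12\le e^{-\epsilon(JK-1)}+\frac{30K}{m}+\frac18 .
\]
For large $m$ this gives $\epsilon(JK-1)\le\log4$. Since $JK\ge2^{m-2d}/(8m^2)-K$, we conclude that $\epsilon\le2^{-m+C(\log m)^3}$ for an absolute constant $C$.\qed

\section{The likelihood far above capacity}
\label{app:far}

This Appendix proves Theorem~\ref{th:far}. In all three cases $m\gg\log N$, so by Hoeffding's inequality all distances between data points exceed $m/4$ w.h.p. In cases (a) and (b), the term $\log N$ in the definition of $D$ is $o(\tau_N)$.

\subsection{Storing two points per hidden unit}

Choose an integer $B$ with $\log(mN)\ll B\ll N$, and in case (a) also $B\ll\tau_N$. Choose an integer $\delta$ with $\sqrt{B\log(mN)}\ll\delta\ll B$, and let $M=2(B-2\delta)$.

We first show that there are non-zero vectors $\bv_1,\ldots,\bv_M\in\{0,1\}^B$ for which all but a fraction $o(1/(mN))$ of the $2^M$ sign patterns are strictly realised by linear forms. That Cover's threshold persists for random vertices of the cube is due to F\"uredi~\cite{furedi}. We need an explicit error bound, so we include an argument.

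The realised patterns correspond to the regions cut out by the hyperplanes $\bv_i^\perp$. By Zaslavsky's theorem~\cite{zaslavsky}, the number of regions is the sum of the absolute values of the M\"obius function over the intersection lattice. Each of these values is a positive integer~\cite{rota}. So there are at least as many regions as there are distinct subspaces spanned by subsets of the $\bv_i$.

Call $I\subseteq\{1,\ldots,M\}$ {\em closed} if no $\bv_i$ with $i\notin I$ lies in the span of $\{\bv_k:k\in I\}$. Different closed sets span different subspaces. Now draw the $\bv_i$ independently and uniformly among the non-zero vectors, and draw $I$ uniformly. By Hoeffding's inequality, $|I|>B-\delta$ with probability at most $e^{-\delta^2/B}$. A subspace of dimension at most $B-\delta$ contains at most $2^{B-\delta}$ vertices of the cube, so it contains an independent $\bv_i$ with probability at most $2^{-\delta}$. Hence $I$ fails to be closed with probability at most
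\[
e^{-\delta^2/B}+2B\,2^{-\delta}=o(1/(mN)),
\]
and some choice of the vectors has the required property.

Fix such a choice. Divide the data into $\lceil N/M\rceil$ consecutive groups of $M$ points, the last of which may be smaller, and give each group a block of $B$ hidden units. The width is $n=N/2+o(N)$. By a union bound, w.h.p. for every visible unit $j$ and every group $k$ there is a linear form whose sign on $\bv_i$ is that of $2x_j-1$ for the $i^{\rm th}$ point $\bx$ of the group, for all $i$. Take $a_j=0$, and let the weights from block $k$ to unit $j$ be $\lambda^k$ times the coefficients of this form.

Let $\bx^{(\mu)}$ be the $i^{\rm th}$ point of group $k$. Consider the states that equal $\bv_i$ on block $k$, vanish on the later blocks, and are arbitrary on the earlier ones. As $\lambda\to\infty$, each of them generates $\bx^{(\mu)}$ with probability tending to one. They all belong to one level $\ell_\mu$, of which they form a fraction at least $2^{-B}$. Moreover $\ell_\mu=\mu/2+o(N)$, uniformly in $\mu$.

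For $g\ge g_c$ we have $\pi_\ell\ge e^{-\epsilon\ell}/(n+1)$, and for $g<g_c$ we have $\pi_\ell\ge e^{-\epsilon(n-\ell)}/(n+1)$. The averages of $\ell_\mu$ and of $n-\ell_\mu$ over the data are both $N/4+o(N)$. So, in the limit $\lambda\to\infty$,
\[
-\Lik\le B\log2+\log(n+1)+\epsilon\left(\frac N4+o(N)\right),
\]
which gives the upper bounds on $\Delta$ in (a) and (b).

For (c), assign one of these states to each data point. Write $(g_c-g)_+=\max\{g_c-g,0\}$. Since $\log Z\le\log(n+1)+n(g_c-g)_+$, we get
\begin{equation}
\label{joint}
-\tilde\Lik^*\le g\frac N4+(g_c-g)_+\frac N2+o(N)=\left(g_c+|g-g_c|\right)\frac N4+o(N).
\end{equation}

\subsection{The converse bounds}

(a) Take $b=t=\lceil2\tau_N\rceil$, and choose an integer $K$ with $b^3\ll K\ll\min\{N,m\}$. Fix $\gamma>0$, and let $d=K+15b^3$ and $V=\lceil(2+\gamma)(d+1)\rceil$. In Lemma~\ref{lem:narrow}(b) with $M=V$, the exponent $\chi$ tends to $1-H_2(1/(2+\gamma))>0$. So Proposition~\ref{prop:tail} applies w.h.p.

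Because $\log N\ll\tau_N$, we have $15Ve^{-b}+2^{-t}\le e^{-\tau_N}$ for large $N$. For the rank $\nu$ take $J=\lfloor(\nu-1)/V\rfloor$, so that $\nu K/V-K\le JK\le N$. Eqs.~(\ref{tail}) and~(\ref{Pi}) give
\[
q_\nu\le2e^{-\epsilon(JK-1)}\le2e^{-\epsilon(\nu K/V-K-1)}.
\]
Averaging the logarithm over $\nu$, every network has $-\Lik\ge\tau_N/(4+2\gamma)-o(\tau_N)$. As $\gamma$ is arbitrary, this proves (a).

For the other two parts take $t=\lceil\sqrt{mN}\rceil$, so that $N\ll t\ll m$. Lemma~\ref{lem:narrow}(b) shows that, for each fixed $z\in(0,\frac12)$ and $\gamma>0$, w.h.p.
\begin{equation}
\label{coverz}
V_t(\lfloor zN\rfloor)\le(2z+\gamma)N .
\end{equation}
We use this for $z$ on a finite grid. After $N\to\infty$, we let $\gamma$ and the mesh of the grid tend to zero.

(b) The states with $m_\bs\le d$ retrieve at most $V_t(d)$ points. For $g>g_c$ the other states have total probability $\Pi_{d+1}\le e^{-\epsilon d}$. Lemma~\ref{lem:noise} and Eq.~(\ref{coverz}) then give
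\[
q_\nu\le e^{-\epsilon\lfloor zN\rfloor}+2^{-t}\le2e^{-\epsilon\lfloor zN\rfloor}\qquad\hbox{for $\nu>(2z+\gamma)N$.}
\]
Therefore every network has $-\Lik\ge\epsilon N\int_0^{1/2}(1-2z)\,dz-o(N)=\epsilon N/4-o(N)$.

(c) By Eq.~(\ref{joint}) it is enough to consider networks and assignments with $-\tilde\Lik\le C'N$, for a constant $C'$ that depends only on $g$. If $\bs^{(\mu)}$ does not retrieve $\bx^{(\mu)}$, then $p(\bx^{(\mu)}|\bs^{(\mu)},\theta)\le2^{-t}$. This can happen for at most $C'N^2/(t\log2)=o(N)$ indices.

By Eq.~(\ref{coverz}), at most $(2z+\gamma)N+o(N)$ indices $\mu$ have $m_{\bs^{(\mu)}}\le zN$. It follows that $n\ge N/2-o(N)$, and that the mean level of the assigned states is at least $N/4-o(N)$. Finally, $-\log p(\bs)\ge g(m_\bs-1)+\log Z$ and $\log Z\ge(n-1)(g_c-g)_+$. Hence
\[
-\tilde\Lik\ge g\frac N4+(g_c-g)_+\frac N2-o(N),
\]
which matches Eq.~(\ref{joint}).\qed

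\end{document}
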